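# SPLIT EQUALITY VARIATIONAL INEQUALITIES FOR PSEUDOMONOTONE MAPPINGS: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wega (J. Korean Math. Soc. 59 (2022), Theorem 3.5) asserts the strong convergence of a Bregman–Halpern algorithm for split equality variational inequalities with continuous pseudomonotone mappings in reflexive Banach spaces. We show that this statement is false, even in Hilbert space and for mappings that are Lipschitz on bounded sets. We then prove corrected forms of it by one short, self-contained argument. Under Wega's assumptions, his algorithm converges strongly to the asserted limit if and only if its iterates are relatively compact. It does so in finite dimensions, and whenever the mappings have the two regularity properties that his proof uses without assuming them. If the last projection of each iteration also respects the half-spaces computed so far, the asserted conclusion holds under his assumptions alone.

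*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Pseudomonotone mapping, split equality problem, Bregman distance, Halpern iteration, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $G:C\to E^*$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if
$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle\ge0\qquad(x,y\in C).$$
We write $VI(C,G)$ for the set of $x\in C$ such that $\langle Gx,y-x\rangle\ge0$ for all $y\in C$. Given two such problems and bounded linear operators $A,B$ with values in a common space, the *split equality variational inequality problem* asks for a point of
$$\Omega=\{(x,y)\in VI(C,G)\times VI(D,H):Ax=By\}. \tag{1}$$

Kwelegano, Boikanyo and Zegeye [9] gave a strongly convergent method for (1) in Hilbert spaces, for pseudomonotone mappings that are uniformly continuous and sequentially weakly continuous on bounded sets. Boikanyo and Zegeye [1] extended it to uniformly convex and uniformly smooth spaces.

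In 2022, Wega [16] studied Algorithm 1 below in reflexive spaces. It combines Halpern's anchoring [5] with a line search and hyperplane projection of the kind found in [7, 8, 13]. His main result, [16, Theorem 3.5], states that the iterates converge strongly to the Bregman projection of the anchor onto $\Omega$ when $G$ and $H$ are only continuous and pseudomonotone.

Two steps of that proof need more than continuity. After its formula (82), uniform continuity on bounded sets is invoked. Between its formulas (85) and (90), a perturbation $\xi_kd_k$ is treated as tending to zero, although $\|d_k\|\ge1/\|Gx_{n_k}\|$ may be unbounded. (For this kind of argument under weak continuity, see Vuong [15].) We call the two missing properties (R1) and (R2).

**Question.** Is the theorem true as stated, and how simply can its valid content be proved?

It is not true, so we do not prove it verbatim. Theorem 5.1 gives counterexamples, one satisfying (R1) and one satisfying (R2). Theorem 3.3 proves the asserted conclusion, under the assumptions of [16], in three cases:

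- for the original algorithm, when the iterates are relatively compact, a condition that is also necessary;
- for the original algorithm, when both mappings satisfy (R1) and (R2);
- with no additional hypothesis, when the last projection is taken onto the part of the feasible set lying in all the half-spaces computed so far.

The proof rests on the single recursion (9), whose error term is a difference of two Bregman distances to the anchor. This term gives boundedness at once, and weak lower semicontinuity controls it in the limit. We need no auxiliary function $V_f$, no sequence lemmas of Xu or Maingé, and no distinction between monotone and nonmonotone sequences of distances. No lemma of [16] is used.

Several ingredients are known. The product space formulation goes back to Pierra [11]. Testing the Halpern error only where the residual is small is the idea behind lemmas of Saejung and Yotkaew [12] and He and Yang [6]. Retaining old half-spaces is a form of the shrinking projection method [14]. It was used for variational inequalities in finite dimensions by Ye and He [17] and by Burachik and Díaz Millán [2], and in Hilbert spaces under a weak continuity assumption by Deng, Hu and Fang [3]. See Dinh et al. [4] for related Hilbert space methods without joint weak continuity. We know of no earlier counterexample to the theorem of [16].

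## 2. Preliminaries

Let $E$ be a real reflexive Banach space. Let $f:E\to\mathbb R$ be a strongly coercive Legendre function that is bounded and uniformly Fréchet differentiable on bounded sets. Assume also that $f$ is $\alpha$-strongly convex, that is, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\alpha\|x-y\|^2$. Then $\nabla f^*=(\nabla f)^{-1}$, and the Bregman distance satisfies
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac\alpha2\|y-x\|^2 .$$
The function $D_f(\cdot,x)$ is convex and continuous, hence weakly lower semicontinuous. The gradient $\nabla f$ is bounded and uniformly continuous on bounded sets. Indeed, $f$ is Lipschitz on bounded sets, and its difference quotients converge there uniformly.

For a nonempty closed convex set $K$, the Bregman projection $P_K^fx$ is the unique minimizer of $D_f(\cdot,x)$ on $K$. For $\xi\in E^*$, put $\Pi_K\xi=P_K^f\nabla f^*(\xi)$. This point minimizes $f-\xi$ on $K$, so $z=\Pi_K\xi$ satisfies
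$$\langle\nabla f(z)-\xi,y-z\rangle\ge0\qquad(y\in K). \tag{2}$$
Adding two instances of (2) shows that $\Pi_K$ is $1/\alpha$-Lipschitz.

**Lemma 2.1.** *Let $y\in K$, $x,w\in E$, $g\in E^*$ and $t\in[0,1]$.*

(i) *If $z=\Pi_K(\nabla f(x)-g)$, then*
$$D_f(y,z)\le D_f(y,x)-D_f(z,x)+\langle g,y-z\rangle .$$

(ii) *If $z=\Pi_K(t\nabla f(w)+(1-t)\nabla f(x))$, then*
$$D_f(y,z)\le t\,[D_f(y,w)-D_f(z,w)]+(1-t)\,[D_f(y,x)-D_f(z,x)].$$

*Proof.* Insert in (2) the identity $\langle\nabla f(z)-\nabla f(x),y-z\rangle=D_f(y,x)-D_f(y,z)-D_f(z,x)$ and, for (ii), the same identity with $w$ in place of $x$. □

**Definition.** A mapping $G:C\to E^*$ is *regular* if it has the following two properties.

- (R1) $G$ is uniformly continuous on bounded subsets of $C$.
- (R2) If $x_n\in C$, $x_n\rightharpoonup x$ and $\liminf_n\langle Gx_n,y-x_n\rangle\ge0$ for all $y\in C$, then $x\in VI(C,G)$.

Since $C$ is convex, (R1) implies that $G$ is bounded on bounded sets. The next lemma is needed only for the corollaries.

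**Lemma 2.2.** *A continuous pseudomonotone mapping satisfies* (R2) *if it is monotone or sequentially weakly continuous.*

*Proof.* Let $x_n$ and $x$ be as in (R2), and suppose that $\langle Gx,y-x\rangle<0$ for some $y\in C$. Put $y_t=x+t(y-x)$ for $0<t<1$. We claim that $\lim_n\langle Gy_t,y_t-x_n\rangle\ge0$.

If $G$ is monotone, this follows from $\langle Gy_t,y_t-x_n\rangle\ge\langle Gx_n,y_t-x_n\rangle$. If $Gx_n\rightharpoonup Gx$, then
$$\langle Gx_n,y_t-x_n\rangle=\langle Gx_n,y-x_n\rangle-(1-t)\langle Gx_n,y-x\rangle$$
is positive for large $n$, and pseudomonotonicity gives the claim. Hence $\langle Gy_t,y-x\rangle\ge0$, and letting $t\to0$ gives a contradiction. □

## 3. Main results

Let $E_1,E_2,E_3$ be real reflexive Banach spaces, and let $C\subset E_1$ and $D\subset E_2$ be nonempty, closed and convex. The following assumptions are those of [16].

**Assumption 1.**

- (A1) The functions $f_i:E_i\to\mathbb R$, $i=1,2,3$, are as in Section 2, with a common constant $\alpha>0$.
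- (A2) $G:C\to E_1^*$ and $H:D\to E_2^*$ are continuous and pseudomonotone.
- (A3) $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.
- (A4) The set $\Omega$ in (1) is nonempty.

**Assumption 2.**

- (B1) $l\in(0,1)$, $\eta>0$ and $0<\theta<1/\eta$.
- (B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (B3) Put $g_n=\nabla f_3(Au_n)-\nabla f_3(Bv_n)$. If $Au_n=Bv_n$, then $\gamma_n=\gamma>0$. Otherwise
$$0<\mu\le\gamma_n\le\frac{\alpha^2\|Au_n-Bv_n\|^2}{2(\|A^*g_n\|^2+\|B^*g_n\|^2)}.$$

Projections in $E_i$ are taken with respect to $f_i$.

**Algorithm 1** ([16]). Choose $(u_0,v_0)$ and an anchor $(u,v)$ in $C\times D$.

**Step 1.** Put $x_n=\Pi_C(\nabla f_1(u_n)-\gamma_nA^*g_n)$ and $y_n=\Pi_D(\nabla f_2(v_n)+\gamma_nB^*g_n)$.

**Step 2.** Put $\bar x_n=\Pi_C(\nabla f_1(x_n)-\theta Gx_n)$ and $d_n=x_n-\bar x_n$.

**Step 3.** Put $p_n=x_n-\tau_nd_n$, where $\tau_n$ is the largest $\tau\in\{1,l,l^2,\dots\}$ such that
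$$\langle Gx_n-G(x_n-\tau d_n),d_n\rangle\le\eta D_{f_1}(\bar x_n,x_n). \tag{3}$$

**Step 4.** Put $P_n=\{p\in C:\langle Gp_n,p-p_n\rangle=0\}$ and $a_n=\Pi_{P_n}(\nabla f_1(x_n)-\theta Gp_n)$. Obtain $q_n,b_n$ from $(f_2,D,H,y_n)$ as $p_n,a_n$ were obtained from $(f_1,C,G,x_n)$. Finally, put
$$\begin{aligned}u_{n+1}&=\Pi_C\big(\alpha_n\nabla f_1(u)+(1-\alpha_n)\nabla f_1(a_n)\big),\\ v_{n+1}&=\Pi_D\big(\alpha_n\nabla f_2(v)+(1-\alpha_n)\nabla f_2(b_n)\big).\end{aligned}\tag{4}$$

**Algorithm 1′.** This is Algorithm 1 with $\Pi_C,\Pi_D$ replaced, in (4) only, by $\Pi_{C_n},\Pi_{D_n}$, where
$$\begin{aligned}C_n&=\{z\in C:\langle Gp_k,z-p_k\rangle\le0\text{ for all }k\le n\},\\ D_n&=\{z\in D:\langle Hq_k,z-q_k\rangle\le0\text{ for all }k\le n\}.\end{aligned}$$

Both algorithms are well defined. The test (3) holds trivially if $d_n=0$, and otherwise it holds for small $\tau$ by continuity. The set $P_n$ contains $p_n$. By pseudomonotonicity, $\Omega\subset C_n\times D_n$.

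*Remark.* We read the misprint $\rho_n=j_n'$ in Step 3 of [16] as $\rho_n=l^{j_n'}$. We omit the projections of $a_n,b_n$ onto $C,D$, which do not move them. We also omit the stopping test, since the theorem concerns infinite sequences. Condition (B3) is not listed in [16, Theorem 3.5], but it defines $\gamma_n$ and is used in the proof there. None of these points affects the counterexamples.

Assumptions 1 and 2 are in force for the rest of this section. The next two lemmas apply to both algorithms, and also to the second component.

**Lemma 3.1.** *For every $n$ and every $z\in C_n$,*
$$\tfrac{\alpha}{2\theta}\,\tau_n\|d_n\|^2\le\|Gp_n\|\,\|x_n-a_n\|, \tag{5}$$
$$D_{f_1}(z,a_n)\le D_{f_1}(z,x_n)-D_{f_1}(a_n,x_n). \tag{6}$$

*Proof.* Lemma 2.1(i), applied to Step 2 with $y=x_n$, gives
$$\theta\langle Gx_n,d_n\rangle\ge D_{f_1}(x_n,\bar x_n)+D_{f_1}(\bar x_n,x_n).$$
By (3) and $\eta\theta<1$, it follows that $\theta\langle Gp_n,d_n\rangle\ge D_{f_1}(x_n,\bar x_n)\ge\frac\alpha2\|d_n\|^2$. Since $a_n\in P_n$,
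$$\langle Gp_n,x_n-a_n\rangle=\langle Gp_n,x_n-p_n\rangle\ge\tfrac{\alpha}{2\theta}\tau_n\|d_n\|^2\ge0,$$
which gives (5).

The functional $Gp_n$ is constant on $P_n$, so $a_n=P^{f_1}_{P_n}x_n$. Let $C^-=\{z\in C:\langle Gp_n,z-p_n\rangle\le0\}$. By the last display, the segment from $x_n$ to any $z\in C^-$ meets $P_n$, and by convexity $D_{f_1}(\cdot,x_n)$ is no larger at the meeting point than at $z$. Hence $a_n=P^{f_1}_{C^-}x_n$. Since $C_n\subset C^-$, Lemma 2.1(i) with $g=0$ gives (6). □

**Lemma 3.2.** *Suppose that $x_n\rightharpoonup x$ and $x_n-a_n\to0$ along a subsequence. If this subsequence converges in norm, or if $G$ is regular, then $x\in VI(C,G)$.*

*Proof.* We work along the subsequence. The segments $[x_n,\bar x_n]$ lie in a bounded set on which $G$ is bounded and uniformly continuous. Indeed, if $x_n\to x$, then $\bar x_n$ converges too, so the segments lie in a compact subset of $C$. If $G$ is regular, then $Gx_n$ is bounded, hence so is $\bar x_n$, and (R1) applies.

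By (5), $\tau_n\|d_n\|^2\to0$. Suppose that $\|d_n\|$ is bounded away from zero along a further subsequence. Then $\tau_n\to0$ there, so for large $n$ the value $\tau_n/l$ fails (3). Consequently
$$\tfrac{\eta\alpha}2\|d_n\|\le\|Gx_n-G(x_n-\tau_nd_n/l)\|\to0,$$
a contradiction. Thus $d_n\to0$. For $y\in C$, (2) now gives
$$\theta\langle Gx_n,y-x_n\rangle\ge\langle\nabla f_1(x_n)-\nabla f_1(\bar x_n),y-\bar x_n\rangle-\theta\langle Gx_n,d_n\rangle\to0 .$$
The conclusion follows from continuity in the first case and from (R2) in the second. □

We give $E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$ and the function $f(x,y)=f_1(x)+f_2(y)$. This function is again as in Section 2, and projections onto product sets act componentwise.

**Theorem 3.3.** *Suppose that* (A1)–(A4) *and* (B1)–(B3) *hold. The sequence $\{(u_n,v_n)\}$ generated by either algorithm is bounded. It converges strongly to $P_\Omega^f(u,v)$, the unique minimizer of $D_f(\cdot,(u,v))$ on $\Omega$, in each of the following cases:*

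(i) *it is generated by Algorithm 1 and is relatively compact in norm;*

(ii) *it is generated by Algorithm 1, and $G$ and $H$ are regular;*

(iii) *it is generated by Algorithm 1′.*

*Proof.* Write $U=(u,v)$, $U_n=(u_n,v_n)$, $X_n=(x_n,y_n)$, $W_n=(a_n,b_n)$ and $L(x,y)=Ax-By$. The set
$$F=\ker L\cap\bigcap_n(C_n\times D_n)$$
is closed and convex, and it contains $\Omega$. Put $Z=P_F^fU$ and $\Psi_n=D_f(Z,U_n)$.

*The recursion.* Step 1 reads $X_n=\Pi_{C\times D}(\nabla f(U_n)-\gamma_nL^*g_n)$. Strong convexity of $f_3$ gives $\langle g_n,LU_n\rangle\ge\alpha\|LU_n\|^2$, and (B3) gives $\gamma_n\|L^*g_n\|^2\le\frac{\alpha^2}2\|LU_n\|^2$. Since $LZ=0$, Young's inequality yields
$$\begin{aligned}\gamma_n\langle L^*g_n,Z-X_n\rangle&=\gamma_n\langle L^*g_n,U_n-X_n\rangle-\gamma_n\langle g_n,LU_n\rangle\\&\le\tfrac\alpha4\|X_n-U_n\|^2+\tfrac{\gamma_n^2}\alpha\|L^*g_n\|^2-\gamma_n\alpha\|LU_n\|^2\\&\le\tfrac\alpha4\|X_n-U_n\|^2-\tfrac{\alpha\mu}2\|LU_n\|^2 .\end{aligned}\tag{7}$$
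Define
$$R_n=\tfrac\alpha4\|X_n-U_n\|^2+\tfrac{\alpha\mu}2\|LU_n\|^2+\tfrac\alpha2\|W_n-X_n\|^2+\tfrac\alpha2\|U_{n+1}-W_n\|^2. \tag{8}$$
Apply Lemma 2.1(i) and (7) to Step 1, then (6) to both components, and then Lemma 2.1(ii) to (4). For either algorithm we obtain
$$\Psi_{n+1}\le(1-\alpha_n)(\Psi_n-R_n)+\alpha_n\delta_n,\qquad\delta_n:=D_f(Z,U)-D_f(U_{n+1},U). \tag{9}$$
Since $\delta_n\le M:=D_f(Z,U)$, induction gives $\Psi_n\le\max\{\Psi_0,M\}$. Hence $\{U_n\}$ is bounded.

*Convergence to $Z$.* Fix $\varepsilon>0$. We claim that
$$\alpha_n\delta_n-(1-\alpha_n)R_n\le\alpha_n\varepsilon\quad\text{for all large }n. \tag{10}$$
If not, then along a subsequence we have $\delta_n>\varepsilon$ and $(1-\alpha_n)R_n\le\alpha_nM$, so that $R_n\to0$. By reflexivity and (8), we may assume that along this subsequence $U_n$, $X_n$ and $U_{n+1}$ converge weakly to one point $\hat Z$, and then $L\hat Z=0$.

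In cases (i) and (ii), Lemma 3.2 gives $\hat Z\in\Omega\subset F$. In case (iii), $U_{n+1}$ lies in the weakly closed set $C_k\times D_k$ for all $n\ge k$, so again $\hat Z\in F$. Weak lower semicontinuity and the definition of $Z$ now give, along the subsequence,
$$\varepsilon\le\limsup\delta_n\le D_f(Z,U)-D_f(\hat Z,U)\le0 .$$
This contradiction proves (10).

By (9) and (10), $\Psi_{n+1}-\varepsilon\le(1-\alpha_n)(\Psi_n-\varepsilon)$ for large $n$. Since $\sum\alpha_n=\infty$, we get $\limsup\Psi_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $\Psi_n\to0$, and so $U_n\to Z$.

*Identification of $Z$.* By (9), $(1-\alpha_n)R_n\le\Psi_n+\alpha_nM\to0$. Thus $X_n\to Z$ in norm and $X_n-W_n\to0$, so Lemma 3.2 gives $Z\in\Omega$. Since $Z$ is the unique minimizer of $D_f(\cdot,U)$ on $F\supset\Omega$, it is also the unique minimizer on $\Omega$. □

A convergent sequence is relatively compact, so the condition in (i) is also necessary. Theorem 3.3 and Lemma 2.2 give the following statement.

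**Corollary 3.4.** *Suppose that* (A1)–(A4) *and* (B1)–(B3) *hold. Algorithm 1 converges strongly to $P^f_\Omega(u,v)$ if $E_1$ and $E_2$ are finite-dimensional. It also does so if each of $G$ and $H$ is uniformly continuous on bounded sets and is either monotone or sequentially weakly continuous.*

## 4. Application to convex minimization problem

Let $k:E_1\to\mathbb R$ and $h:E_2\to\mathbb R$ be convex and continuously differentiable, and take $G=\nabla k$ and $H=\nabla h$. These mappings are monotone, and $\Omega$ consists of the pairs $(x,y)$ such that $x$ minimizes $k$ on $C$, $y$ minimizes $h$ on $D$, and $Ax=By$. Theorem 3.3(iii) and Corollary 3.4 therefore give the following result.

**Corollary 4.1.** *Under* (A1), (A3), (A4) *and* (B1)–(B3), *Algorithm 1′ with these mappings converges strongly to $P_\Omega^f(u,v)$. So does Algorithm 1, if $\nabla k$ and $\nabla h$ are uniformly continuous on bounded sets.*

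## 5. Counterexample

We multiply a skew linear operator by a positive function, which preserves pseudomonotonicity and lets us prescribe the step lengths. The iterates alternate between short periods of motion towards the anchor and ever longer periods of rotation.

**Theorem 5.1.** *There are Hilbert spaces and data satisfying* (A1)–(A4) *and* (B1)–(B3), *with $f_i=\frac12\|\cdot\|^2$ and $H=0$, for which the sequence generated by Algorithm 1 has no norm convergent subsequence. The mapping $G$ can be chosen to have either one of the following properties:*

(a) *it is Lipschitz on bounded sets, and so satisfies* (R1)*;*

(b) *it satisfies* (R2).

*In particular,* [16, Theorem 3.5] *is false.*

*Proof.* **Step 1: a rotation.** Let $\mathcal H$ be the complex space $L^2([-1,1],(1-|\omega|)\,d\omega)$, regarded as a real Hilbert space. The unit vectors $e_s(\omega)=e^{is\omega}$ tend weakly to $0$ as $s\to\infty$, by the Riemann–Lebesgue lemma. Moreover,
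$$\langle e_{r+s},e_r\rangle=\int_{-1}^1(1-|\omega|)\cos(s\omega)\,d\omega=\frac{2(1-\cos s)}{s^2}\ge0, \tag{11}$$
and the integral is at least $1/2$ when $|s|\le1$.

The operator $Sh=-i\omega h$ is skew and injective, and $\|S\|\le1$. For $h\ne0$ and $0<t\le1$, let $T_th$ be the orthogonal projection of $h$ onto the hyperplane orthogonal to $S(h-tSh)$. Explicitly,
$$T_th=h-\lambda Sh+\lambda tS^2h,\qquad\lambda=\frac{t\|Sh\|^2}{\|Sh\|^2+t^2\|S^2h\|^2}\in[t-t^3,t].$$
Since $|e^{it\omega}-1-it\omega|\le t^2/2$, the pointwise product $e_th$ satisfies
$$\|T_th-e_th\|\le(t^3+t^2+t^2/2)\|h\|\le3t^2\|h\|. \tag{12}$$

**Step 2: a sequence without cluster points.** Define an increasing sequence $m_n$, with $m_0=2$, in stages $k=1,2,\dots$. In stage $k$ it rises from $2^k$ to $3\cdot2^{k-1}$ in $k$ equal steps, and then to $2^{k+1}$ in $k2^k$ equal steps. We say that $n$ is in stage $k$ if $2^k\le m_n<2^{k+1}$. Put
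$$c_n=1/m_n,\qquad\alpha_n=1-m_n/m_{n+1},\qquad\sigma_n=\sum_{j<n}c_j .$$
In stage $k$ we have $0<\alpha_n<1/(2k)$. Also $\prod_{j<n}(1-\alpha_j)=2c_n\to0$, so (B2) holds. The first part of stage $k$ increases $\sigma_n$ by at most $k2^{-k}\le1/2$, and the second part increases it by an amount between $k/2$ and $k$. Hence $\sigma_n=O(k^2)$ in stage $k$, and $\sigma_n/m_n\to0$.

Define
$$h_0=e_0,\qquad h_{n+1}=\alpha_ne_0+(1-\alpha_n)T_{c_n}h_n .$$
By induction, $\|h_n\|\le1$, and $h_n$ is a polynomial in $\omega$ with constant term $1$. In particular, $h_n\ne0$.

Let $\tilde h_n$ be defined by the same recursion with multiplication by $e_{c_n}$ in place of $T_{c_n}$. Then
$$m_n\tilde h_n=m_0e_{\sigma_n}+\sum_{j<n}(m_{j+1}-m_j)\,e_{\sigma_n-\sigma_{j+1}}. \tag{13}$$
By (12), $m_{n+1}\|h_{n+1}-\tilde h_{n+1}\|\le m_n\|h_n-\tilde h_n\|+3c_n$. Therefore $\|h_n-\tilde h_n\|\le3\sigma_n/m_n\to0$.

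For $n$ in stage $k+1$, let $N$ be the first index of stage $k$, and put $r_n=\sigma_n-\sigma_N\ge k/2$. Take the inner product of (13) with $e_{r_n}$. By (11), every term is nonnegative. The terms with $N\le j<N+k$ have total weight $2^{k-1}$, and each of their inner products is at least $1/2$. Since $m_n<2^{k+2}$, we obtain
$$\langle\tilde h_n,e_{r_n}\rangle\ge1/16 .$$
But $e_{r_n}\rightharpoonup0$, so this inner product would tend to zero along any norm convergent subsequence. Hence neither $\{\tilde h_n\}$ nor $\{h_n\}$ has such a subsequence.

**Step 3: the data.** Let $E_1=C=\mathcal H\times\mathbb R$, and extend $S$ by $S(h,c)=(Sh,0)$. Take $E_2=D=E_3=\mathbb R$, let $A$, $B$ and $H$ be zero, and let $v=v_0=0$. Then $v_n=0$ and $x_n=u_n$ throughout, and (B3) holds with $\gamma_n=1$. Choose $\theta=1$, $\eta=l=1/2$ and the anchor $u=(e_0,0)$.

Let $Gx=\phi(x)Sx$, where $\phi$ is continuous and strictly positive. Since $\langle Sx,y-x\rangle=\langle Sy,y-x\rangle$, this mapping is pseudomonotone. Also $VI(C,G)=\ker S\neq\emptyset$. Thus Assumptions 1 and 2 hold.

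We shall choose $\phi$ so that the iterates and the line search points are
$$u_n=(h_n,4c_n),\qquad p_n=u_n-c_nSu_n .$$
At the point $u_n$ we have $d_n=\phi(u_n)Su_n\ne0$, so the stopping test of [16] is not met. A trial point $p=u_n-\tau d_n$ satisfies $\langle Sp,Su_n\rangle=\|Su_n\|^2$, so the test (3) is equivalent to
$$\phi(p)\ge\tfrac34\phi(u_n). \tag{14}$$
If the search selects $p_n$, then $P_n=(Sp_n)^\perp$ and $a_n=(T_{c_n}h_n,4c_n)$. Formula (4) then gives the next iterate $(h_{n+1},4c_{n+1})$, as required. It remains to make the search select $p_n$ for every $n$.

**Step 4: the choice of $\phi$.** For (a), use the McShane-type formula [10]
$$\phi(x)=\inf_j\big(c_j+\tfrac14\|x-u_j\|\big).$$
This function is $\frac14$-Lipschitz, so $G$ is Lipschitz on bounded sets. It is strictly positive because $c_j>0$ and $\{u_j\}$ has no cluster point. The last coordinates give $\frac14\|u_n-u_j\|\ge|c_n-c_j|$, whence $\phi(u_n)=c_n$. The first trial point is therefore $p_n$. It passes (14), since
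$$\phi(p_n)\ge c_n-\tfrac14c_n\|Su_n\|\ge\tfrac34c_n .$$

For (b), choose the integer $j_n$ such that $\beta_n=2^{j_n}c_n\in[2,4)$. Prescribe $\phi=\beta_n$ at $u_n$ and $p_n$. Prescribe $\phi=1$ on $\mathcal H\times\{0\}$ and at the points $u_n-2^{-j}\beta_nSu_n$ with $0\le j<j_n$. These points are distinct, and each level $\mathcal H\times\{4c_n\}$ contains finitely many of them. Hence the set on which $\phi$ is prescribed is closed. The prescription is continuous there, because $\{u_n\}$ and $\{p_n\}$ have no cluster points. Tietze's theorem extends it to a continuous function $\phi:E_1\to[1,4]$.

Now (14) rejects the trial points with $j<j_n$ and accepts the next one, which is $p_n$. Finally, suppose that $z_n\rightharpoonup z$ and $\liminf\langle Gz_n,y-z_n\rangle\ge0$ for all $y$. Since $\langle Gz_n,y-z_n\rangle=\phi(z_n)\langle Sz_n,y\rangle$ and $\phi\ge1$, we get $\langle Sz,y\rangle\ge0$ for all $y$. Thus $Sz=0$, and (R2) holds. □

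## 6. Conclusion

Under the assumptions of [16], Algorithm 1 need not converge, and neither (R1) nor (R2) can be deleted from Theorem 3.3(ii). One recursion proves the asserted conclusion for Algorithm 1 when both properties hold or the iterates are relatively compact. The same recursion proves it for Algorithm 1′ under the original assumptions alone, at the cost of one additional linear constraint per component in each iteration. We have not decided whether continuity suffices for Algorithm 1 when both mappings are monotone, as stated in [16, Corollary 3.9].
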